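# A tight streaming bound for maximum triangle packing

Claude

*Autonomous unpublished manuscript*

**Abstract**

We prove that, for any fixed $\varepsilon>0$, a randomized $(\frac23+\varepsilon)$-approximation algorithm for weighted maximum triangle packing that makes $p$ passes over the edges with $s$ bits of memory must have $ps=\Omega(n^2)$, even for weights 0 and 1. The constant $\frac23$ is best possible. For polynomially bounded integer weights, we give a randomized polynomial-time $(\frac23-\varepsilon)$-approximation algorithm that uses a constant number of passes and $O(n\log^2 n)$ bits. The algorithm also applies to maximum 2-edge path packing.

*Keywords:* Analysis of algorithms; Maximum triangle packing; Streaming; Lower bounds; 2-edge paths

## 1. Introduction

Consider a complete graph $G=(V,E)$ on $3n$ vertices, with nonnegative edge weights $w(e)$. The weight $w(B)$ of a vertex set $B$ is the total weight of the edges inside it. A *triangle packing* is a partition of $V$ into $n$ triples, and the MAXIMUM TRIANGLE PACKING PROBLEM asks for one of largest total weight, denoted $opt$. A randomized algorithm is an *$\alpha$-approximation* if its solution has expected weight at least $\alpha\cdot opt$ on every input.

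Hassin and Rubinstein [13] gave a $(\frac{43}{83}-\varepsilon)$-approximation that learns very little about its input. It uses one cycle cover, one matching, and the weights of $O(n)$ further edges. We ask how far the guarantee can be raised with so little information, and we make the question precise in the streaming model. Here the weighted edges are read in an arbitrary order, possibly several times. An algorithm is *semi-streaming* if it makes $\log^{O(1)}n$ passes and uses $n\log^{O(1)}n$ bits. Near-optimal matchings and $b$-matchings can be computed in this way [11,12].

In this paper we show that the answer is $\frac23$. For fixed $\varepsilon>0$, a $(\frac23+\varepsilon)$-approximation with a constant number of passes needs $\Omega(n^2)$ bits for weights 0 and 1. Up to a constant factor, this is the size of the whole input. On the other hand, for polynomially bounded integer weights, a $(\frac23-\varepsilon)$-approximation can be computed in polynomial time with a constant number of passes and $O(n\log^2n)$ bits. The constants in the algorithm grow very rapidly with $1/\varepsilon$. The lower bound concerns access to the input, and does not exclude better ratios for unrestricted polynomial-time algorithms.

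In the MAXIMUM 2-PATH PACKING PROBLEM only the two heaviest edges of each triple are counted. Our algorithm gives $\frac23-\varepsilon$ for this problem too, under the same assumption and with the same resources.

## 2. Related literature

The bounds of [13], as corrected in its erratum, are $\frac{43}{83}-\varepsilon$ for triangles and $\frac{35}{67}-\varepsilon$ for 2-paths. Chen, Tanahashi and Wang [7] refined the method and obtained about $0.523$ for triangles. For 2-paths, Bar-Noy et al. [2] obtained $\frac7{12}$, and Zhao and Xiao [20] obtained $\frac{10}{17}$.

Both problems are special cases of WEIGHTED 3-SET PACKING. Bounded local search gives $\frac23-\varepsilon$ for unit weights [14] and $\frac12-\varepsilon$ in general [1]. After improvements by Thiery and Ward [17] and Tong and Xu [18], among others, Wang, Yu and Yu [19] recently reached $\frac23-\varepsilon$ for general weights. This is the best published polynomial-time ratio we know for either problem. These algorithms work with the list of all weighted triples. Streaming algorithms for hypergraph matching, such as [6], likewise assume that the sets themselves arrive in the stream. In our model the three edges of a triple arrive separately. We match the ratio of [19] under this restriction, and do not use their theorem.

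The semi-streaming model was studied by Feigenbaum et al. [9]. Lower bounds for detecting and counting triangles in a stream are well known [3,8], and the graph used in Section 3 is of the kind used there. However, detection is easy in a graph with $\Omega(n)$ disjoint triangles, since it suffices to examine the neighborhoods of a few random vertices. Our bound concerns finding a constant fraction of these triangles.

The algorithm borrows two further ideas. Its updates of the fractional solution are of the Frank–Wolfe type [10]. It also combines a random solution on a sparse graph, whose distant parts are independent, with a thinly spread fractional solution on the other edges. This idea comes from the work of Behnezhad, Derakhshan and Hajiaghayi [5] on stochastic matching (see also [4]).

Section 3 contains the lower bound. Section 4 proves an exchange inequality, which is used by the algorithm of Section 5. Section 6 treats 2-paths.

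## 3. The lower bound

Let $V=\{x_i,y_i,z_i: 1\le i\le n\}$, and call the pairs $(i,j)\in\{1,\dots,n\}^2$ *cells*. Two sets of cells $S,T$ define an instance $G(S,T)$ in which the following edges have weight 1:

- $x_iy_i$ for every $i$;
- $x_iz_j$ for $(i,j)\in S$;
- $y_iz_j$ for $(i,j)\in T$.

All other edges have weight 0. A triple is *full* if its weight is 3. The full triples are exactly the sets $\{x_i,y_i,z_j\}$ with $(i,j)\in S\cap T$. A triangle packing of weight $2n+t$ contains at least $t$ full triples.

**Lemma 1.** *Let $0<\varepsilon\le\frac13$ and $d=\lceil 8/\varepsilon\rceil$. If $S\cap T$ is a uniformly random set of $dn$ cells and $n$ is large enough, then $\mathbb E[opt]\ge 3n(1-\frac\varepsilon2)$.*

**Proof.** Put $\delta=\varepsilon/4$, and view $S\cap T$ as a bipartite graph between rows and columns. A matching of size $t$ gives $t$ disjoint full triples.

Suppose that every matching has size less than $(1-\delta)n$. By König's theorem, $S\cap T$ misses an $a\times b$ rectangle with $a+b>(1+\delta)n$. This rectangle has $ab\ge n(a+b-n)>\delta n^2$ cells. There are at most $4^n$ rectangles, so the event has probability at most $4^n(1-\delta)^{dn}\le(4/e^2)^n$. For large $n$ this is at most $\delta$, and then $\mathbb E[opt]\ge3n(1-\delta)^2$. □

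Suppose that Alice knows $S$, Bob knows $T$, and they share random bits. They communicate until both know a triangle packing of $G(S,T)$.

We use the lower bound for UNIQUE DISJOINTNESS [15,16]. If the players hold subsets of an $m$-element set with at most one common element, then deciding whether the subsets intersect, with error probability at most $\frac13$, requires $\Omega(m)$ bits.

**Theorem 1.** *There is an absolute constant $c>0$ such that, for $0<\varepsilon\le\frac13$ and all $n\ge n_0(\varepsilon)$, every $(\frac23+\varepsilon)$-approximation protocol for the instances $G(S,T)$ communicates at least $c\varepsilon^2n^2$ bits in the worst case.*

**Proof.** Suppose that the protocol uses $b$ bits. Let $d$ be as in Lemma 1, and take an instance of UNIQUE DISJOINTNESS with $m=n^2-dn+1$. The players add $dn-1$ new elements to the ground set and put all of them in both subsets. They map the enlarged ground set onto the cells by a shared uniformly random bijection, obtaining $S$ and $T$, and run the protocol on $G(S,T)$.

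With $n+1$ more bits they determine whether the packing contains a full triple whose cell comes from an original element. They declare an intersection exactly when it does. They never err on disjoint subsets.

Suppose that the subsets have one common element. Then $S\cap T$ is a uniformly random set of $dn$ cells. By Lemma 1, the expected weight of the packing is at least
$$\left(\tfrac23+\varepsilon\right)3n\left(1-\tfrac\varepsilon2\right)\ge 2n+\varepsilon n .$$
Hence the expected number of full triples in it is at least $\varepsilon n$.

Given $S$, $T$ and the random bits of the protocol, the image of the original common element is uniform in $S\cap T$. It is therefore found with probability at least $\varepsilon n/(dn)=\varepsilon/d$. After $\lceil2d/\varepsilon\rceil$ independent repetitions the error probability is at most $e^{-2}$. Thus $\lceil2d/\varepsilon\rceil(b+n+1)=\Omega(n^2)$, which proves the theorem. □

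**Corollary 1.** *Fix $0<\varepsilon\le\frac13$, and consider a $(\frac23+\varepsilon)$-approximation algorithm for weights 0 and 1.*

1. *If it makes $p$ passes with $s$ bits of memory, then $ps=\Omega(\varepsilon^2n^2)$.*
2. *Suppose that it has unlimited time and memory, but learns the weights only by looking up single edges and by calling semi-streaming routines. Then it makes $\Omega(n^2)$ lookups or at least $n/\log^{O(1)}n$ calls.*

**Proof.** Place the edges $x_iz_j$ first in the stream. The players simulate a pass by sending the contents of the memory twice, and share the output with $O(n\log n)$ further bits. For the second part, both players run the main algorithm. A lookup costs one bit, and a call costs $n\log^{O(1)}n$ bits. □

The second part covers the method of [13] with near-optimal matchings in place of optimal ones. It applies however the subgraphs passed to the routines are chosen, and however the answers are combined.

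## 4. An exchange inequality

Let $\mathcal B$ be a collection of $N$ nonempty sets of at most three vertices each, called *blocks*. Different blocks may have the same vertices. A *block packing* is a collection of disjoint blocks. Distances between blocks are measured in their intersection graph. We write $t^+=\max\{t,0\}$.

Fix an integer $\ell\ge1$ and real weights $\mu_B$, possibly negative. Let $\mathcal N(B)$ be the set of blocks at distance at most $6\ell$ from $B$. For a block packing $A$, the *move at $B$* replaces $A\cap\mathcal N(B)$ by a subcollection of $\mathcal N(B)$ of maximum $\mu$-weight, subject to the result being a block packing. Ties are broken by a fixed order. Let $\gamma_B(A)\ge0$ be the gain of this move, and let $\Gamma(A)=\sum_B\gamma_B(A)$.

**Lemma 2.** *Suppose that $\mu_B\le M$ for every block, where $M\ge0$. Let $A$ and $Q$ be block packings, and for $O\in Q$ let $k(O)$ be the number of vertices of $O$ covered by $A$. Then*
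$$\sum_{O\in Q}\bigl(4-k(O)\bigr)\mu_O^+\le 3\mu(A)+10\,\Gamma(A)+\frac{3MN}{\ell}.$$

**Proof.** We may assume that $\mu_O>0$ for all $O\in Q$. Let $d(O)\le k(O)$ be the number of members of $A$ that meet $O$. It suffices to prove the inequality with $d(O)$ in place of $k(O)$.

We build a bipartite graph on copies of the members of $A$ and of $Q$. A block belonging to both is copied on both sides. Each $P\in A$ has three copies $P^1,P^2,P^3$, with indices taken mod 3. The members $O$ of $Q$ that meet $P$, at most three in number, receive distinct indices $i(P,O)$. Each $O\in Q$ has $4-d(O)$ copies, joined as follows.

- If $d(O)=0$, the four copies are isolated.
- If $O$ meets only $P$, its three copies are attached as pendant vertices to $P^1,P^2,P^3$, respectively.
- If $O$ meets exactly $P$ and $\bar P$, let $i=i(P,O)$ and $j=i(\bar P,O)$. One copy has a red edge to $P^i$ and a blue edge to $\bar P^{j+1}$. The other has a red edge to $\bar P^{j}$ and a blue edge to $P^{i+1}$.
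- If $d(O)=3$, the single copy is called a *root*. It has a red edge to $P^{i(P,O)}$ for each $P$ that $O$ meets.

The graph has the following property:

(∗) If $O$ meets $P$, then every copy of $O$ is adjacent to one copy of $P$, and different copies of $O$ are adjacent to different copies of $P$.

An $A$-copy has at most one red and one blue edge. Ignore the copies with $d(O)\le1$ for the moment. A path leaving a root alternates between red and blue, and enters $Q$-copies only by blue edges, so it never reaches a root. Every component is therefore a path, a cycle, or three paths leaving a root.

Along each of these paths and cycles, counting from the root if there is one, split every $\ell$th $A$-copy in two. One of the two keeps the blue edge, if present, and the other keeps the remaining edges. This adds at most $3N/\ell$ copies and preserves (∗). Every component now has at most $3\ell$ $A$-copies. Hence the blocks represented in it, including those of pendant copies, are within distance $6\ell$ of each other.

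We deal with repeated blocks by taking level sets, as in [19, Lemma 3]. For a component and an integer $j\ge1$, let $X_j\subseteq Q$ and $Y_j\subseteq A$ consist of the blocks with at least $j$ copies on the respective side of the component. By (∗), $Y_j$ contains every member of $A$ that meets a member of $X_j$. Thus $(A\setminus Y_j)\cup X_j$ is a block packing, and
$$\mu(X_j)-\mu(Y_j)\le\gamma_B(A)\qquad\text{for every }B\in X_j\cup Y_j.$$

Sum over all components and all $j$ with $X_j\cup Y_j\ne\emptyset$, choosing one $B$ each time. A block has at most six $A$-copies and four $Q$-copies, so the right-hand sides total at most $10\,\Gamma(A)$. The left-hand sides total at least $\sum_O(4-d(O))\mu_O-3\mu(A)-3MN/\ell$. □

We will apply the lemma to a *random* block packing $A$ that covers each vertex with probability at most about $\frac23$. Then $\mathbb E[k(O)]$ is at most about 2 for every $O$. When the moves gain little, the lemma therefore gives the ratio $\frac23$.

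## 5. Maximum weighted triangle packing

Until Theorem 3, we assume that every nonzero weight lies in $[1,R]$, for a fixed integer $R$, and has $O(\log n)$ bits. For $0<\varepsilon<\frac23$ set
$$\delta=\frac1{\lceil44/\varepsilon\rceil},\qquad K=\frac{4R}\delta,\qquad U=R(K+3),\qquad \eta=\frac{\delta^3}{9UKR^2}.$$

One pass finds a maximal matching among the edges of positive weight. Its vertices meet every positive edge. We call this vertex set the *cover* and denote its size by $\nu$. Any $n$ or fewer disjoint sets of at most three vertices extend to a triangle packing. Hence $opt\ge\min\{\nu/2,n\}$, and since $\nu\le3n$,
$$\nu\le3\,opt. \tag{1}$$
We assume that $\nu>0$. We also assume that $n$ exceeds a constant depending on $\varepsilon$ and $R$, since smaller instances can be stored and solved exactly.

Algorithm *STP* is given in Fig. 1. It works in phases, and maintains a graph $H$ of positive edges with maximum degree at most a constant $\Delta$. The integer $q$ depends on $\Delta$ and is specified in (2) below.

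> ***STP***
> **input** A stream of weighted edges, and a constant $\varepsilon$.
> **returns** A triangle packing.
> **begin**
> Compute $\nu$. Set $H:=\emptyset$ and $\Delta:=1$.
> **for** $j=1,\dots,1/\delta$:
> &emsp;In one pass, read the weights of all pairs at distance two in $H$.
> &emsp;$(A,x,S):=Ascend(H)$.
> &emsp;$TP_j:=Round(A,x)$.
> &emsp;Add the edges underlying $S$ to $H$, and set $\Delta:=\Delta+q$.
> **end for**
> **return** the heaviest $TP_j$, found by one more pass.
> **end** *STP*

Fig. 1. Algorithm *STP*.

Consider one phase. Its blocks are of two kinds. A *3-block* is the vertex set of a 2-edge path of $H$. A *2-block* is an edge of $H$ with one end designated as its *center*. The weights of all blocks are known. A vertex lies in at most $4\Delta^2$ blocks, and every block meets the cover. Thus $N\le4\Delta^2\nu$, and a block packing has at most $\nu$ members.

Each positive edge $uv\notin H$ gives four *arcs* of weight $w(uv)$, namely $(u,v,i)$ and $(v,u,i)$ for $i=1,2$. The arc $(u,v,1)$ stands for adding $u$ to a 2-block with center $v$. The arc $(u,v,2)$ stands for attaching $u$ to a vertex $v$ that lies in no chosen block and can accept two vertices.

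The state of the phase consists of a random block packing $A$ and a nonnegative vector $x$ on the arcs. Let $a_B=\Pr(B\in A)$ and $z=(a,x)$. We use the following notation:

- $a(v)$ is the sum of $a_B$ over the blocks containing $v$;
- $b(v)$ is the sum of $a_B$ over the 2-blocks with center $v$;
- $\mathrm{out}(v)$ is the sum of $x$ over the arcs leaving $v$;
- $\mathrm{in}_i(v)$ is the sum of $x$ over the arcs of type $i$ entering $v$.

We would like the following *excesses* to be nonpositive:
$$\begin{aligned}
g_{v,1}&=a(v)-\tfrac23, & g_{v,2}&=a(v)+\mathrm{out}(v)+\tfrac12\mathrm{in}_2(v)-1,\\
g_{v,3}&=\mathrm{in}_1(v)-b(v), & g_0&=\sum_Ba_B+\tfrac12\sum_v\mathrm{in}_2(v)-n.
\end{aligned}$$
The first prepares for Lemma 2. The others say that a vertex is used once, that arcs of type 1 have 2-blocks to enter, and that at most $n$ triples are formed. Define
$$W(z)=\sum_Bw(B)a_B+\sum_\alpha w(\alpha)x_\alpha,\qquad
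\Pi(z)=\frac1{2\eta}\Bigl(\sum_{v,i}(g_{v,i}^+)^2+\frac{(g_0^+)^2}n\Bigr),$$
and let $F=W-\Pi$.

The function $F$ is concave and differentiable. Let $\mu_B$ and $\xi_\alpha$ be its partial derivatives with respect to $a_B$ and $x_\alpha$. Moves and $\Gamma$ always refer to the current $\mu$, with
$$M=3R+K/\eta,\qquad \ell=\lceil4M\Delta^2/\delta\rceil.$$
We have $\xi_\alpha\le R$, and $\xi_\alpha$ can be computed from the stored excesses when the edge of $\alpha$ arrives.

Procedure *Ascend* (Fig. 2) increases $F$ by steps of a small size $\theta$. It does not draw the random marks that define $A$. It only records the vectors $\mu$ used in the block steps, which determine the distribution of $A$. The procedure is thus deterministic.

> ***Ascend***
> **input** The graph $H$ and the stream.
> **returns** A random block packing $A$, a vector $x$, and an arc set $S$.
> **begin**
> $A:=\emptyset$, $x:=0$.
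> **repeat**
> &emsp;Compute $a$, the excesses, $\mu$, and $\mathbb E[\Gamma(A)]$.
> &emsp;In one pass, greedily choose a maximal set $S$ of arcs with $\xi_\alpha>\delta$ such that each vertex meets at most $q$ of them.
> &emsp;Set $x':=K/q$ on $S$ and $x':=0$ elsewhere.
> &emsp;**if** $\xi\cdot(x'-x)>\delta\nu$ **then** (*arc step*)
> &emsp;&emsp;$x:=(1-\theta)x+\theta x'$.
> &emsp;**elseif** $\mathbb E[\Gamma(A)]>\delta\nu$ **then** (*block step*)
> &emsp;&emsp;Mark each block independently with probability $\theta$.
> &emsp;&emsp;Apply the move at every marked block that has no other marked block within distance $12\ell+1$.
> &emsp;**else return** $(A,x,S)$.
> **end repeat**
> **end** *Ascend*

Fig. 2. Procedure *Ascend*.

The neighborhoods changed by different moves of a block step are at distance at least two, so these moves do not interfere. Throughout, $x_\alpha\le K/q$, and the sum of $x$ over the arcs meeting any vertex is at most $K$. Every arc meets the cover, so $\sum_\alpha x_\alpha\le K\nu$ and $W(z)\le U\nu$.

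**Lemma 3.** *There are constants $\theta,\tau,D$, depending on $\varepsilon,R,\Delta$ but not on $q$, with the following properties.*

1. *Ascend stops after at most $\tau$ steps, and then $\Pi(z)\le U\nu$.*
2. *There is a symmetric relation "close" on $V$ under which each vertex is close to at most $D$ vertices, itself included. If $u$ and $v$ are not close, then no block contains both, and the restrictions of $A$ to the blocks at $u$ and to the blocks at $v$ are independent.*

**Proof.**

1. Let $\beta=\beta(\Delta,\ell)$ bound the number of blocks within distance $12\ell+1$ of a block, and require $\theta\le1/(2\beta)$. In a block step, the move at a given block is applied with probability at least $\theta/2$, independently of the current $A$. The first-order increase of $F$ is therefore at least $\frac\theta2\mathbb E[\Gamma(A)]\ge\theta\delta\nu/2$. In an arc step it is at least $\theta\delta\nu$.

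   A block step changes each $a_B$ by at most $\beta\theta$. An arc step changes the values at each vertex by at most $2K\theta$ in total, and all values by at most $2K\theta\nu$ in total. In either case each $g_{v,i}$ changes by $O(\theta)$, the absolute values of these changes sum to $O(\theta\nu)$, and $g_0$ changes by $O(\theta\nu)$. The implied constants do not depend on $q$.

   Now use $((t+s)^+)^2\le(t^+)^2+2t^+s+s^2$ and $\nu\le3n$. It follows that $F$ increases by at least $\theta\delta\nu/2-C\theta^2\nu$, where $C=C(\varepsilon,R,\Delta)$. Choose a rational $\theta$ that also satisfies $\theta\le\delta/(4C)$. Every step then gains at least $\theta\delta\nu/4$. Initially $F=0$, and always $F\le U\nu$, so we may take $\tau=\lceil4U/(\theta\delta)\rceil$. At the end $F\ge0$, which gives $\Pi\le W\le U\nu$.

2. The vectors $\mu$ are deterministic. The status of a block after a block step depends only on the new marks and the previous statuses within distance $18\ell+1$. Its final status thus depends only on marks within distance $r=\tau(18\ell+1)$. Call $u$ and $v$ close if $u=v$, or if they lie in blocks at distance at most $2r$. The bound $D$ follows from the degree bound. □

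We can now fix the remaining parameter:
$$q=\lceil64K^2D/\delta^7\rceil,\qquad\text{so that}\qquad x_\alpha\le\kappa:=\frac Kq\le\frac{\delta^7}{64KD}. \tag{2}$$

Fix an optimal solution. Call one of its triples *lost* in the phase if it contains an edge underlying an arc of the returned set $S$. Let $opt'$ be the total weight of the triples that are not lost.

**Lemma 4.** *When Ascend stops, $W(z)\ge\frac23opt'-9\delta\nu$.*

**Proof.** We build a comparison vector $z^*=(a^*,x^*)$. Each optimal triple $\{u,v,s\}$ that is not lost contributes as follows.

1. If at least two of its edges are in $H$, it is a 3-block. Give it the value $\frac23$.
2. If only $uv$ is in $H$, assume that $w(su)\ge w(sv)$. Give the value $\frac23$ to the 2-block $uv$ with center $u$ and to the arc $(s,u,1)$. Give the value $\frac13$ to $(u,s,2)$ and to $(v,s,2)$. The contribution to $W$ is $\frac23w(uv)+w(su)+\frac13w(sv)$.
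3. If none of its edges is in $H$, let $us$ and $vs$ be the two heaviest. Give the value 1 to $(u,s,2)$ and to $(v,s,2)$.

Arcs of weight zero are omitted. Each triple contributes at least $\frac23$ of its weight to $W(z^*)$ and at most 1 to $g_0+n$. The excesses at its vertices are nonpositive. Hence $F(z^*)\ge\frac23opt'$, and by concavity
$$\tfrac23opt'\le W(z)-\Pi(z)+\xi\cdot(x^*-x)+\mu\cdot(a^*-a). \tag{3}$$

We first bound the arc term. The sum of $x^*$ at any vertex is at most 2, so its total is at most $2\nu$. No arc in its support belongs to $S$. By maximality, such an arc either has $\xi_\alpha\le\delta$ or meets one of the at most $2|S|/q$ vertices that meet $q$ arcs of $S$. Therefore
$$\xi\cdot x^*\le2\delta\nu+\frac{4R|S|}q=2\delta\nu+\delta\kappa|S|\le2\delta\nu+\xi\cdot x'.$$
By the stopping rule,
$$\xi\cdot(x^*-x)\le3\delta\nu. \tag{4}$$

For the block term, note that $a^*$ is $\frac23$ times the incidence vector of a block packing $Q$. A 3-block has $\mu_B\le3R$, and a 2-block with center $u$ has $\mu_B\le R+g_{u,3}^+/\eta$. Since $g_{u,3}\le K$, both are at most $M$.

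Put $h_v=g_{v,1}^+$. Then $\mathbb E[k(O)]=\sum_{v\in O}a(v)\le2+\sum_{v\in O}h_v$. Take expectations in Lemma 2 and divide by 3. Using $\mathbb E[\Gamma(A)]\le\delta\nu$ and $MN/\ell\le\delta\nu$, we get
$$\mu\cdot a^*\le\tfrac23\sum_{O\in Q}\mu_O^+\le\mu\cdot a+\tfrac{13}3\delta\nu+\tfrac13\sum_{O\in Q}\mu_O^+\sum_{v\in O}h_v. \tag{5}$$

For a 2-block $uv$ with center $u$,
$$\frac1{3\eta}\,g_{u,3}^+(h_u+h_v)\le\frac1{2\eta}\bigl((g_{u,3}^+)^2+h_u^2+h_v^2\bigr).$$
The members of $Q$ are disjoint, so the last term of (5) is at most $R\sum_vh_v+\Pi(z)$.

Since $\sum_va(v)\le3\nu$, at most $\frac92\nu$ vertices have $h_v>0$. Also $\sum_vh_v^2\le2\eta U\nu$ by Lemma 3. The Cauchy–Schwarz inequality gives $R\sum_vh_v\le3R\nu\sqrt{\eta U}\le\delta\nu$. Hence
$$\mu\cdot(a^*-a)\le\Pi(z)+6\delta\nu.$$
Substituting this and (4) in (3) proves the lemma. □

Procedure *Round* (Fig. 3) converts the final state into a triangle packing. It uses only stored edges.

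> ***Round***
> **input** The random block packing $A$ and the vector $x$.
> **returns** A triangle packing.
> **begin**
> Set $x_\alpha:=0$ if the ends of $\alpha$ are close, or if an end $v$ has $g_{v,2}>\delta$ or $g_{v,3}>\delta$.
> Draw $A$, and keep each of its blocks independently with probability $\rho=1/(1+3\delta)$.
> Using its own random choice, each vertex $v$ outside the kept blocks becomes a *leaf*, a *hub*, or neither. The unconditional probabilities are $\rho(\mathrm{out}(v)+\delta)$ for a leaf and $\rho(\frac12\mathrm{in}_2(v)+\delta)$ for a hub.
> Using the arcs in the support of $x$, find a maximum weight assignment of some of the leaves. A hub accepts at most two leaves, and the center of a kept 2-block accepts at most one.
> Call each kept block or hub, together with its assigned leaves, a *group*.
> **return** a triangle packing extending the $n$ heaviest groups (all of them, if there are fewer).
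> **end** *Round*

Fig. 3. Procedure *Round*.

**Lemma 5.** *Round is well defined, and its solution has expected weight at least $(1-9\delta)W(z)-3\delta\nu$.*

**Proof.** By Lemma 3, at most $2\eta U\nu/\delta^2$ vertices have $g_{v,2}>\delta$ or $g_{v,3}>\delta$. Deleting their arcs costs at most $KR$ per vertex, and at most $\delta\nu$ in total. At most $4D\nu$ arcs have close ends, and deleting them costs at most $4D\kappa R\nu\le\delta\nu$.

From now on $x$ is the reduced vector. Every vertex satisfies $g_{v,2}\le\delta$ and $g_{v,3}\le\delta$. In particular,
$$\rho\bigl(a(v)+\mathrm{out}(v)+\tfrac12\mathrm{in}_2(v)+2\delta\bigr)\le1,$$
so the probabilities in Fig. 3 can be realized.

Let $L_v$ be 1 if $v$ is a leaf and 0 otherwise. Let $C_v\in\{0,1,2\}$ be the number of leaves that $v$ can accept. With $\mathrm{in}(v)=\mathrm{in}_1(v)+\mathrm{in}_2(v)$, we have
$$\mathbb EL_v=\rho(\mathrm{out}(v)+\delta),\qquad
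\mathbb EC_v=\rho(\mathrm{in}_2(v)+2\delta+b(v))\ge\rho(\mathrm{in}(v)+\delta). \tag{6}$$
The variables $\hat L_v=L_v/\mathbb EL_v$ and $\hat C_v=C_v/\mathbb EC_v$ have mean 1 and lie in $[0,2/\delta]$. Those belonging to two vertices that are not close are independent. Define
$$Y_u=\sum_{\alpha=(u,v,i)}x_\alpha\hat C_v,\qquad Z_v=\sum_{\alpha=(u,v,i)}x_\alpha\hat L_u,$$
where the first sum is over arcs leaving $u$ and the second is over arcs entering $v$. Their means are $\mathrm{out}(u)$ and $\mathrm{in}(v)$.

In either sum, each term is correlated with at most $2D$ terms. The variance is thus at most $(4/\delta^2)\cdot K\cdot2D\kappa$. By Chebyshev's inequality and (2), each sum exceeds its mean by more than $\delta$ with probability at most $8KD\kappa/\delta^4\le\delta^3/8$.

For $\alpha=(u,v,i)$, set $f_\alpha=0$ if this happens to $Y_u$ or to $Z_v$. Otherwise set $f_\alpha=\rho x_\alpha\hat L_u\hat C_v$. By (6), the sum of $f$ over arcs leaving $u$ is at most $L_u$, and its sum over arcs entering $v$ is at most $C_v$. So $f$ is a fractional assignment. Moreover,
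$$\mathbb Ef_\alpha\ge\rho x_\alpha\Bigl(1-\frac4{\delta^2}\cdot\frac{2\delta^3}8\Bigr)=\rho(1-\delta)x_\alpha.$$
The assignment problem is bipartite, so its integral optimum is at least the weight of $f$. The expected total weight of the groups is therefore at least
$$\rho(1-\delta)\bigl(W(z)-2\delta\nu\bigr), \tag{7}$$
where $z$ is the state before the arcs were deleted.

It remains to bound the number $\sigma$ of groups. By Lemma 3, $g_0\le\sqrt{2\eta U\nu n}\le\delta n$. Hence
$$\mathbb E\sigma\le n+g_0+3\delta n\le(1+4\delta)n.$$
Count each block at a fixed one of its vertices. Then $\sigma$ is a sum of $3n$ indicators, each correlated with at most $D$ of them. It follows that $\Pr(\sigma>(1+5\delta)n)\le3D/(\delta^2n)$.

The groups always weigh at most $2R\nu$ in total. For $n\ge6RD/\delta^3$, this exceptional event therefore costs at most $\delta\nu$ in expectation. Outside it, the $n$ heaviest groups carry at least a fraction $1-5\delta$ of the total. The lemma follows from (7), since $(1-5\delta)\rho(1-\delta)\ge1-9\delta$. □

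**Theorem 2.** *Fix $\varepsilon$ and $R$, and suppose that the weights lie in $\{0\}\cup[1,R]$ and have $O(\log n)$ bits. Then STP is a $(\frac23-\varepsilon)$-approximation. It runs in polynomial time, with $O(1)$ passes and $O(n\log n)$ bits.*

**Proof.** The edges underlying $S$ are outside $H$ during a phase and belong to $H$ afterwards. Thus an optimal triple is lost in at most three phases, and some phase has $opt'\ge(1-3\delta)opt$. Which phase this is does not depend on the random choices. By Lemma 4 and (1), it has $W(z)\ge(\frac23-29\delta)opt$. By Lemma 5, its solution has expected weight at least
$$(1-9\delta)\left(\tfrac23-29\delta\right)opt-9\delta\,opt\ge\left(\tfrac23-44\delta\right)opt\ge\left(\tfrac23-\varepsilon\right)opt.$$

There are $1/\delta$ phases. By induction, all their parameters are bounded in terms of $\varepsilon$ and $R$, and so is the number of passes. Each step stores $O(n)$ arcs and numbers.

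Each $a_B$ and each $\mathbb E[\gamma_B(A)]$ depends on a bounded number of marks, and is computed exactly by enumerating them. The entries of $a$ and $x$ are rationals with bounded denominators, so all stored numbers have $O(\log n)$ bits. Finally, the assignment problem in *Round* has $O(n)$ arcs, and is solved in polynomial time with $O(n)$ words. □

We remove the restriction on the ratio of the weights by the usual device of separated weight classes.

**Theorem 3.** *For fixed $\varepsilon>0$ and nonnegative integer weights bounded by a polynomial in $n$, there is a randomized polynomial-time $(\frac23-\varepsilon)$-approximation that uses $O(1)$ passes and $O(n\log^2n)$ bits.*

**Proof.** Let $k\ge2$ be a large constant integer, and give each positive edge the *level* $\lfloor\log_kw(e)\rfloor$. For a residue $t$ mod $k$, discard the levels congruent to $t$. The remaining levels form $O(\log n)$ *classes* of consecutive levels. Let $w_i$ agree with $w$ on class $i$ and be zero elsewhere. For some $t$, the discarded edges carry at most $1/k$ of the weight of an optimal solution. For this $t$ we have $\sum_iopt(w_i)\ge(1-\frac1k)opt$.

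After scaling, Theorem 2 applies to each $w_i$ with $R=k^k$. Run it with accuracy $\varepsilon/2$ for all classes and all residues in parallel. From the solution for $w_i$, remove the triples of zero $w_i$-weight. For each residue, scan the classes from heaviest to lightest, and accept a triple if it is disjoint from those already accepted.

An accepted triple of $w_i$-weight $y$ meets at most three triples of class $i-j$. Each of these has $w_{i-j}$-weight at most $3k^{-j}y$. The triples that it excludes thus weigh at most $9y/(k-1)$ in total. For the good residue, the accepted triples have expected weight at least
$$\left(\tfrac23-\tfrac\varepsilon2\right)\frac{1-1/k}{1+9/(k-1)}\,opt,$$
which is at least $(\frac23-\varepsilon)opt$ for large $k$. Extend each of the $k$ collections to a triangle packing, and use one more pass to select the best. □

By Corollary 1 and Theorem 3, the supremum of the ratios attainable by randomized semi-streaming algorithms, for polynomially bounded integer weights, is exactly $\frac23$.

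## 6. 2-path packing

For the MAXIMUM 2-PATH PACKING PROBLEM, define the weight of a triple to be the weight of its two heaviest edges, and run the same algorithm. Inequality (1) and Lemma 3 are unchanged.

In Lemma 4, a triple of the first kind contributes $\frac23$ of its new weight. A triple of the other two kinds contributes at least $\frac23$ of the weight of all three of its edges. In Lemma 5, the edges counted in a group that receives a leaf already form a path. The proof of Theorem 3 also applies without change.

We obtain a $(\frac23-\varepsilon)$-approximation with the assumptions and resources of Theorem 3. The proof of Theorem 1 does not extend to 2-paths, and we do not know whether $\frac23$ is best possible for them.
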